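# How Often Must Beam Search See a Token? Sharp Test-Time Scaling under Count Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

With only sampling access to a language model, beam search ranks prefixes by empirical token frequencies. He et al. (2026) showed that the unfiltered method can need $\Omega(C^2)$ samples per prefix, where $C$ is the token-level coverage coefficient, and that an oracle frequency filter avoids this cost. We ask how little filtering is enough. Suppose that tokens drawn fewer than $k$ times are discarded, and that the optimal prefix has per-token log-likelihood gap $\kappa$. We prove a sharp transition at $k^\star=1+(\log C)/\kappa$. At horizon $L$, the worst-case per-prefix sample complexity is $\Theta(C^L)$ for $k\le k^\star$ and $\Theta(\log L)$ for $k>k^\star$. For vocabulary size $V$ and beam width $b\ge\operatorname{polylog}V$, we determine the power-law regret curve of the reward-free algorithm, up to logarithms, for every $k$. In particular, vanilla beam search needs $\widetilde\Theta(\min\{bV,C^L,V^{(\log C)/\kappa}\})$ samples per prefix. With an exact verifier, its sample complexity can rise and then fall polynomially as the beam widens.

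## 1 Introduction

Beam search spends test-time computation on the few partial responses that currently look best. Without logits, it must identify them from sampled continuations. A token drawn once in $N$ trials then receives frequency $1/N$, however small its probability is, and all of its continuations inherit the overestimate.

He et al. (2026) studied this setting under *prefix competitiveness*: at depth $t$, the optimal prefix is $e^{\kappa t}$ times as likely as any other. They gave an instance on which vanilla beam search fails with $C^2/16$ samples per prefix. They also proved guarantees for confidence-filtered beam search (CF-Beam), whose threshold depends on the unknown probability of the optimal token. Their results give no upper bound for the vanilla method and do not cover weak filters, including the one used in their experiments on a pretrained model. Two questions follow.

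1. *How many times must a token be seen before beam search can trust it?*
2. *With a weaker filter, how does regret depend on the sample size, vocabulary, horizon and beam width?*

The difficulty is that pruning acts as a second filter. An overestimated token does harm only if it survives until the optimal score has fallen to its level, and its survival depends on later samples throughout the beam. We answer both questions.

- **A critical count.** The sample complexity drops from $\Theta(C^L)$ to $\Theta(\log L)$ exactly when $k$ exceeds $1+(\log C)/\kappa$ (Theorem 1). The practical relative threshold of He et al. also needs exponentially many samples in the worst case (Proposition 2).
- **Matching regret bounds.** For a bounded vocabulary, the regret follows a power law in $N$ up to a cutoff. We identify all the exponents and the cutoff (Theorems 2 and 3). The sample complexity stops depending on the width at $k=(\log C)/\kappa$, one count before it stops depending on the vocabulary.
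- **A non-monotone cost of width.** With an exact verifier, the sample complexity of vanilla beam search first grows like $b$ and then decays like $1/b$ (Theorem 4).

## 2 Preliminaries

**Problem Setting.** We fix a prompt and omit it. An instance consists of a finite vocabulary, a horizon $H$, a next-token policy $\pi(\cdot\mid s)$, and an optimal response $y^\star=(a_1^\star,\dots,a_H^\star)$ with prefixes $s_t^\star$. Write $\pi(s)$ for the probability of a prefix and $\pi_t^\star=\pi(s_t^\star)$. A *competitor* is a prefix that is not a prefix of $y^\star$. The reward is $1$ on $y^\star$ and $0$ elsewhere.

**Empirical Scores.** Following He et al., we imagine an independent histogram of $N$ next-token draws at every prefix, revealed when that prefix is expanded. Each edge of the prefix tree then has a count $n$ and a frequency $n/N$. The score $S(s)$ is the product of the frequencies along $s$. The scores of the descendants of $s$ at any one depth sum to $S(s)$.

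**Notation.** The parameters $C,\kappa,k$ below are fixed. Positive constants $c,A,A_i$ and constants in asymptotic notation may depend on them, and on the target error $\delta$ when it is declared fixed. Tildes hide powers of $\log V$, with exponents of the same kind. We write $(n)_k=n(n-1)\cdots(n-k+1)$.

## 3 Algorithm

**Count-Filtered Beam Search ($k$-Beam).** Start with $\mathcal B_0=\{\emptyset\}$. For $t=1,\dots,H$:

1. Draw $N$ next tokens at each prefix in $\mathcal B_{t-1}$.
2. Form a *candidate* from each prefix and each token drawn there at least $k$ times.
3. Let $\mathcal B_t$ contain the $b$ highest-scoring candidates, or all of them if there are fewer.

Ties follow any fixed rule, and an empty beam counts as failure. This is CF-Beam with threshold $k/N$. The case $k=1$ is Vanilla-Beam.

**Final Selection.** The *self-consistent* variant returns the highest-scoring member of $\mathcal B_H$. Its regret is the probability that this is not $y^\star$. The *verified* variant selects with an exact reward model, so its regret is $\Pr(y^\star\notin\mathcal B_H)$.

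## 4 Regret Analysis

### 4.1 Technical Assumptions

Fix $C>1$ and $\kappa\in(0,1]$. Both conditions come from He et al.

**Assumption 1 (Token-level coverage).** For all $t$, $\pi(a_t^\star\mid s_{t-1}^\star)\ge1/C$.

**Assumption 2 (Prefix competitiveness).** Every depth-$t$ competitor satisfies $\pi(s)\le e^{-\kappa t}\pi_t^\star$.

Let $\mathrm{Reg}_{\rm sc}(N)$ and $\mathrm{Reg}_{\rm ver}(N)$ be the worst-case regrets over instances satisfying both assumptions, with horizon **at most** $L$ and vocabulary size at most $V\ge2$. The value $V=\infty$ allows any finite vocabulary. Clearly $\mathrm{Reg}_{\rm ver}\le\mathrm{Reg}_{\rm sc}$. Let $N_{\rm sc}(\delta)$ and $N_{\rm ver}(\delta)$ be the least $N_0$ such that the corresponding regret is at most $\delta$ for all $N\ge N_0$. Define

$$\theta=\frac{\kappa}{\log C},\qquad k^\star=1+\frac1\theta,\qquad D=\min\{C^L,V^{1/\theta}\},\qquad W=\min\{bV,D\}.$$

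The quantity $D$ bounds the sequence-level coverage.

**Proposition 1.** *We have $1-\pi(a_t^\star\mid s_{t-1}^\star)\le Ve^{-\kappa t}$ and $1/\pi(y^\star)=O(D)$.*

*Proof.* Let $p_t=\pi(a_t^\star\mid s_{t-1}^\star)$. Assumption 2, applied to the siblings of $s_t^\star$, gives $1-p_t\le Ve^{-\kappa t}p_t$. Use $1/p_t\le C$ for $t\le\lceil\kappa^{-1}\log V\rceil$ and $1/p_t\le1+Ve^{-\kappa t}$ afterwards. The product is at most $Ce^{1/\kappa}V^{1/\theta}$. It is also at most $C^L$. ∎

### 4.2 The Critical Count

**Theorem 1 (Sharp transition).** *Let $V=\infty$. Fix $b\ge2$ and a sufficiently small $\delta>0$. As $L\to\infty$, both $N_{\rm sc}(\delta)$ and $N_{\rm ver}(\delta)$ are*

$$\Theta(C^L)\quad\text{if }k\le k^\star,\qquad\qquad\Theta(\log L)\quad\text{if }k>k^\star.$$

*In the first case, both regrets exceed $\delta$ for every $N\le C^L/(8b)$. The upper bounds are uniform in $b$.*

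**Proof sketch.** The optimal score can fall to $1/N$ in $\log_CN$ steps. A rare first token followed by a deterministic continuation respects Assumption 2 for that long if its probability is about $N^{-1-\theta}$. There is room for $N^{1+\theta}$ such tokens, and about $N^{1-(k-1)\theta}$ of them are drawn $k$ times. This exponent changes sign at $k^\star$. Above $k^\star$, a factorial moment controls all competitors at once. Appendix A gives the proof.

The *Empirical CF-Beam* of He et al. keeps a token when its frequency is at least $\gamma$ times the largest frequency at the same prefix. Their default $\gamma=0.3$ satisfies the next hypothesis for every $\kappa\le1$.

**Proposition 2.** *Let $C\ge2$, $0<\gamma<e^{-\kappa}$ and $V=\infty$, and fix $b\ge2$. Whenever $N\le C^{L-1}/(32b)$, there is an instance on which Empirical CF-Beam discards $y^\star$ with probability $1-o(1)$ as $N\to\infty$.*

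### 4.3 Regret Upper Bound

From now on $V$ is finite. Define

$$\Psi(N)=\begin{cases}\min\{1,\ VW^{1-k\theta}/N\},&k\theta\le1,\\[2pt]\min\{1,\ VN^{-k\theta},\ N^{1-(k-1)\theta}\},&k\theta>1.\end{cases}$$

**Theorem 2.** *There is a constant $A$ with the following property. For all $b,L\ge1$, $\delta\in(0,1/2)$ and $N\ge\lambda:=\log^A(V/\delta)$,*

$$\mathrm{Reg}_{\rm sc}(N)\le\delta+\lambda\,\Psi(N)\,\mathbf 1\{N\le\lambda W\}.$$

**Proof sketch.** Only edges with small counts can be substantially overestimated. If such an edge creates a prefix of score $x$ that stays in the beam, every candidate pruned meanwhile has score at most $x$. Pruning therefore removes total score at most $bVx$ per step. For the prefix to catch up with the optimum, the beam's total score must already have been $\widetilde O(bVx)$ when it was created. This gives a condition on its parent that is known *before* the parent is sampled, and only $\widetilde O(W/N)$ parents meet it. A recursion handles paths with several small counts. See Appendix B.

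### 4.4 Regret Lower Bound

**Theorem 3.** *There is a constant $A$ such that, for large $V$, $b\ge\log^AV$ and $\log^AV\le N\le W/\log^AV$,*

$$\mathrm{Reg}_{\rm sc}(N)\ge\Psi(N)/\log^AV.$$

Taking $\delta$ to be a large negative power of $V$ in Theorem 2 gives $\mathrm{Reg}_{\rm sc}(N)=\widetilde\Theta(\Psi(N))$ throughout this range. Theorem 3 and the next corollary are proved in Appendix C.

**Corollary 1 (Sample complexity).** *Fix a sufficiently small $\delta>0$. For large $V$ and $b\ge\log^AV$, we have $N_{\rm sc}(\delta)=\widetilde\Theta(\Phi)$, where*

$$\Phi=\begin{cases}\min\{W,\ VW^{1-k\theta}\},&k\le k^\star-1,\\ \min\{C^L,\ V^{1/(k\theta)}\},&k^\star-1<k\le k^\star,\\ 1,&k>k^\star.\end{cases}$$

*For Vanilla-Beam, $\Phi=\min\{bV,C^L,V^{1/\theta}\}$.*

For example, take $\theta=1/2$ and large $L$. The cutoffs $k=1,2,3,4$ need $\min\{bV,V^2\}$, $V$, $V^{2/3}$ and $1$ samples respectively, up to logarithms.

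### 4.5 Extension to an Exact Verifier

A wider beam shelters more overestimated tokens, but more competitors are needed to displace the optimum from it. The following result gives the balance.

**Theorem 4.** *Let $k=1$, $\theta<1$ and $C^L\ge V^{1/\theta}$, and fix $\delta\in(0,1/2)$. There is a constant $A$ such that, for large $V$ and $\log^AV\le b\le V^{1/\theta-1}$,*

$$N_{\rm ver}(\delta)=\widetilde\Theta\big(\min\{bV,\ V^{1/\theta}/b\}\big).$$

The requirement is $\widetilde\Theta(V)$ at both ends of this range. It peaks at $\widetilde\Theta(V^{(1+1/\theta)/2})$ in between.

### 4.6 Comparison with Other Test-time Methods

By Proposition 1, Best-of-$N$ with an exact verifier reaches constant error with $O(D)$ complete responses. In Theorem 1 with $k\le k^\star$, beam search needs that order of samples at *each prefix*. The same holds up to logarithms for self-consistent Vanilla-Beam in Corollary 1 once $bV\ge D$.

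The reward-free guarantee of He et al. also achieves $O(\log L)$ samples per prefix, with explicit dependence on $C$ and $\kappa$. It uses an oracle cutoff of $\Omega(\kappa^{-2}\log C)$ draws, which grows with $N$. Theorem 1 finds the smallest constant cutoff with this dependence on $L$. Choosing a safe cutoff requires only an upper bound on $(\log C)/\kappa$.

## 5 Related Works

The closest work is He et al. (2026), whose filter was inspired by Di et al. (2025). Their hard instance uses a rare first token followed by a split. The instance for Theorem 1 delays that split and tunes the rarity to $k$. We also use their device of summing over competitors by probability mass. Falling-factorial moments appear in their analysis and in Rényi entropy estimation (Acharya et al., 2017; Adibi and Krysta, 2026).

Koehn and Knowles (2017) observed that wide beams can hurt translation. Ott et al. (2018) traced one cause to outputs with an unlikely first token and a nearly deterministic remainder, which is the shape of our hard instances. Dalal et al. (2026) derive a maximum useful width from a single selection step with Gaussian score noise. Joo and Klabjan (2026) study over-optimization of process reward models. In our setting the noise is multinomial and inherited along paths, and we obtain matching bounds for the whole search.

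## 6 Conclusion and Limitations

Sample-based beam search avoids an exponential worst-case cost exactly when its fixed count cutoff exceeds $1+(\log C)/\kappa$. With a weaker filter, the cost is a power law in the width and vocabulary, capped by $C^L$.

The results are asymptotic for fixed $C,\kappa,k$, and we have not optimized constants or logarithmic exponents. The lower bounds concern these algorithms, not all decoders. With a bounded vocabulary they require at least polylogarithmic width, and the hard instance for Theorem 3 may have horizon below $L$. For the verified variant at polynomial widths, we settle only the range in Theorem 4.

## Appendix A. Proof of Theorem 1 and Proposition 2

The elementary facts (F1)–(F4) are collected in Appendix D.

### A.1 Technical Lemma

**Lemma 1.** *Fix an integer $q>k^\star$ and $\delta>0$. There are $\zeta>0$ and $N_0$, independent of the horizon and vocabulary, such that the following holds for $N\ge N_0$. With probability at least $1-\delta/2$, every competitor $s$, of any depth $t$, whose counts are all at least $q$ satisfies $S(s)<e^{-\zeta t}\pi_t^\star$.*

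*Proof.* Let $\Delta=(q-1)\kappa-\log C>0$ and $\eta=\Delta/(4\log C)$. Choose $\zeta\in(0,\kappa)$ with $\zeta(q+\eta)\le\Delta/4$.

For $q\le n\le N$, put $\varphi(n)=(n/N)^{q+\eta}(N)_q/(n)_q$. As a function of $u=\log n$, its logarithm is a constant plus $\eta u-\sum_{i<q}\log(1-ie^{-u})$, which is convex. We have $\varphi(N)=1$, and $\varphi(q)\le e^q(q/N)^\eta\le1$ for large $N$. Hence $\varphi\le1$. A prefix with counts $n_i\ge q$ therefore satisfies

$$S(s)^{q+\eta}\le\prod_i\frac{(n_i)_q}{(N)_q}.$$

The right side is always nonnegative and has expectation $\pi(s)^q$. Over depth-$t$ competitors, $\sum_s\pi(s)^q\le(e^{-\kappa t}\pi_t^\star)^{q-1}$. By Markov's inequality and $\pi_t^\star\ge C^{-t}$, a violation at depth $t$ has probability at most

$$e^{\zeta(q+\eta)t}(\pi_t^\star)^{-1-\eta}e^{-\kappa(q-1)t}\le e^{-\Delta t/2}.$$

Choose $t_0$ so that these bounds sum to at most $\delta/4$ over $t>t_0$.

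For the remaining depths, a prefix with edge probabilities $p_i$ has

$$\mathbb ES(s)^2=\pi(s)\prod_{i\le t}\Big(p_i+\frac{1-p_i}N\Big)\le\pi(s)\Big(\pi(s)+\frac tN\Big).$$

The variances at depth $t$ thus sum to at most $t/N$. A violation requires a deviation of at least $C^{-t}(e^{-\zeta t}-e^{-\kappa t})$. By Chebyshev's inequality, depths $t\le t_0$ contribute at most $\delta/4$ when $N_0$ is large. ∎

### A.2 Proof of Theorem 1

**Upper bound for $k>k^\star$.** Apply Lemma 1 with $q=k$. By Chernoff's inequality, every optimal token has frequency at least $e^{-\zeta}$ times its probability, except with probability $Le^{-cN}$. For $N\ge A\log(2L)$, both events hold with probability at least $1-\delta$. The optimal prefix then passes the filter and ranks first at every depth.

**Upper bound for $k\le k^\star$.** Apply Lemma 1 with any fixed $q>k^\star$, and let $N\ge AC^L$. Except with probability $Le^{-cN/L^2}\le\delta/2$, every optimal token has frequency at least $e^{-\zeta/L}$ times its probability, and so passes the filter. A competitor with $S(s)\ge S(s_t^\star)$ would have all counts at least $NS(s)\ge Ne^{-\zeta}C^{-L}\ge q$. Lemma 1 excludes it.

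**Logarithmic lower bound.** Take horizon $L$. Give each optimal token probability $1/C$, and divide the remaining mass among enough tokens to satisfy Assumption 2. All optimal tokens are drawn with probability $(1-(1-1/C)^N)^L$. This tends to zero for $N\le c\log L$.

**Exponential lower bound.** Let $k\le k^\star$ and $N\le C^L/(8b)$. For bounded $N$, the preceding instance loses its first optimal token with probability bounded below. We may therefore assume that $N$ is large.

Let $H\le L$ be least with $C^H\ge8bN$, and put $K=\lceil(Ce^\kappa)^H\rceil=\Theta(N^{1+\theta})$. Each optimal token has probability $1/C$.

- At the root, divide the remaining mass equally among $K$ *traps*. Each trap continues deterministically to depth $H-1$ and then splits uniformly into $b$ tokens.
- At later optimal prefixes, divide the remaining mass equally among at least $K$ tokens, so many that with probability $1-o(1)$ none is drawn twice at any of these prefixes. These tokens continue deterministically.

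Every competitor has probability at most $(Ce^\kappa)^{-H}$, so both assumptions hold.

By (F2), some trap is drawn at least $k$ times with probability at least $1-\exp(-cN^{1-(k-1)\theta})\ge1-e^{-c}$. Suppose this happens and there are no repeats in the second item. That trap has score at least $1/N$, while competitors outside the traps have score at most $S(s_1^\star)/N<1/N$. Since $b\ge2$, the beam contains a trap continuation through depth $H-1$.

With conditional probability $1-o(1)$, the best such continuation has $b$ children of frequency at least $1/(2b)$. They pass the filter and have score at least $1/(2bN)$. Since $H=O(\log N)$, Chernoff's inequality also gives $S(y^\star)\le2C^{-H}\le1/(4bN)$ with probability $1-o(1)$. Hence $y^\star\notin\mathcal B_H$ with probability at least $1-e^{-c}-o(1)$. ∎

### A.3 Proof of Proposition 2

Modify the last instance, taking $H$ least with $C^{H-1}\ge32bN$. The root has two tokens, the optimal one and a decoy, with probabilities in ratio $e^\kappa:1$. The traps are now equally likely children of the decoy. Use so many that Assumption 2 holds and the decoy's $N$ draws are distinct with probability $1-o(1)$.

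The following hold with probability $1-o(1)$. The decoy passes the filter, because $\gamma<e^{-\kappa}$, and has score above $1/4$. All its sampled children pass, because their frequencies are equal. The singletons at later optimal prefixes are filtered out. The final split yields $b$ candidates of score above $1/(8bN)$, whereas $S(y^\star)\le2C^{1-H}\le1/(16bN)$. ∎

## Appendix B. Regret Upper Bounds

### B.1 Technical Lemmas: Small Counts and Beam Mass

Put $\Lambda=\log(V/\delta)$ and

$$T=\min\{H,\lceil A_1\Lambda\rceil\},\qquad m=\lceil A_2\Lambda^3\rceil,\qquad\tau_t=e^{-\kappa/2}\pi_t^\star,$$

where $A_1$ and then $A_2$ are large constants. Assume $N\ge m$. By Proposition 1, $1/\tau_T=O(D)$.

An edge with count $n$ and probability $p$ has *gain* $n/(Np)$. It is *light* if $k\le n\le m$ and *heavy* if $n>m$. Let $G(s)$ be the product of the gains of the light edges of $s$. A competitor of depth $t\le T$ is *high* if it is a candidate and $S(s)\ge\tau_t$.

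**Lemma 2 (Good event).** *With probability at least $1-\delta$, the following event $\mathcal E$ holds.*

1. *The first $T$ optimal edges have gains in $[e^{-\kappa/(4T)},e^{\kappa/(4T)}]$.*
2. *$S(y^\star)>e^{-\kappa/4}S(s_T^\star)$.*
3. *Every heavy edge leaving a prefix of depth below $T$ and score at least $\tau_T$ has gain at most $e^{\kappa/(4T)}$.*

*Proof.* Item 1 fails with probability at most $2Te^{-cN/T^2}$. Item 2 follows from item 1 if $T=H$. Otherwise, the product of the optimal frequencies after depth $T$ lies in $[0,1]$ and has mean at least $1-Ve^{-\kappa T}/\kappa$, by Proposition 1. Apply Markov's inequality to one minus this product.

For item 3, at most $1/\tau_T$ prefixes qualify at each depth, and whether a prefix qualifies is independent of its own histogram. By (F3), the failure probability is at most $TV\tau_T^{-1}e^{-cm/T^2}$. Our choice of constants makes each of the three contributions at most $\delta/3$. ∎

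**Lemma 3 (Failure requires high competitors).** *On $\mathcal E$:*

1. *If the self-consistent variant fails, there is a high competitor.*
2. *If $y^\star\notin\mathcal B_H$, the high competitors at some depth $t\le T$ have total score at least $b\tau_t$.*
3. *A high competitor of depth $t$ has a light edge, and $G(s)\ge c\tau_t^{-\theta}$.*

*Proof.* On $\mathcal E$, all optimal edges pass the filter, $S(s_t^\star)>\tau_t$ for $t\le T$, and $S(y^\star)>\tau_T$. Failure therefore requires a competing candidate with score at least $S(s_t^\star)$ at some depth $t$. Elimination requires $b$ of them at one depth. If $t\le T$, they are high.

Suppose $t>T$. A competitor descending from $s_T^\star$ has score at most $S(s_T^\star)-S(y^\star)<S(y^\star)$, because $e^{-\kappa/4}>1/2$. So the candidates in question descend from competitors at depth $T$. These ancestors are high, and their total score is at least that of the candidates. This proves items 1 and 2.

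A high competitor has total gain $S(s)/\pi(s)\ge e^{\kappa t-\kappa/2}$. Its heavy edges contribute at most $e^{\kappa/4}$, so $G(s)\ge e^{\kappa t-3\kappa/4}>1$. Finally, $e^{\kappa t}=C^{\theta t}\ge(\pi_t^\star)^{-\theta}$. ∎

Let $M_j=\sum_{s\in\mathcal B_j}S(s)$. For $j<T$, call $s\in\mathcal B_j$ *active* if

$$\frac mNS(s)\ge\tau_T\qquad\text{and, when }N\ge2kVT,\text{ also}\qquad\frac mNS(s)\ge\frac{M_j}{8CTbV}.$$

Activity at depth $j$ depends only on histograms at depths below $j$.

**Lemma 4 (Conservation of beam mass).** *Each depth has at most $J=A_3mTW/N$ active prefixes, for a constant $A_3$. On $\mathcal E$, every light edge of a high competitor of minimal depth leaves an active prefix.*

*Proof.* The first condition allows at most $m/(N\tau_T)=O(mD/N)$ prefixes. The second allows at most $8CTmbV/N$. When it is not imposed, there are at most $b\le2kTbV/N$. This proves the count.

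Let $s$ be a high competitor of minimal depth $t$, with prefixes $s_i$. Suppose that the edge from $s_j$ to $s_{j+1}$ is light, and put $x=S(s_{j+1})$. Then

$$\tau_T\le\tau_t\le x\le\frac mNS(s_j),$$

which gives the first condition.

Now let $N\ge2kVT$. For $j<i<t$, the beam $\mathcal B_i$ contains $s_i$, whose score is at most $x$. Each of the at most $bV$ candidates pruned at depth $i$ therefore has score at most $x$. The filter removes at most a fraction $kV/N\le1/(2T)$ of the total score. Hence

$$M_i\ge\Big(1-\frac1{2T}\Big)M_{i-1}-bVx,\qquad\text{and so}\qquad M_{t-1}\ge\frac{M_j}2-TbVx.$$

By minimality of $t$, each member of $\mathcal B_{t-1}$ has score at most $e^{\kappa/4}\pi_{t-1}^\star\le eC\tau_t\le eCx$. Thus $M_j\le2(eCb+TbV)x\le8CTbVx$, which gives the second condition. ∎

Let $\mathcal U$ be the set of prefixes of depth at most $T$ that end in a light edge and whose light edges all leave active prefixes.

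**Lemma 5 (Repeated small counts).** *Let $\alpha>0$ and $r\in\{k-1,k\}$. Put $\Gamma_k=V$, $\Gamma_{k-1}=N$ and*

$$\varepsilon=e^k\,\Gamma_r\,T\,(m/N)^\alpha J^{\max\{1-\alpha,0\}}.$$

*If $\varepsilon\le1/2$, then $\mathbb E\sum_{v\in\mathcal U}S(v)^\alpha G(v)^r\le2\varepsilon$. For $\alpha\ge1$, this remains true if all beam members are declared active.*

*Proof.* Let $\mathcal U_i$ contain the members of $\mathcal U$ with exactly $i$ light edges, and let $\mathcal U_0$ contain only the root. Put $Y_i=\sum_{v\in\mathcal U_i}S(v)^\alpha G(v)^r$, so that $Y_0=1$.

A member of $\mathcal U_{i+1}$ is a child of an active prefix $s$ with exactly $i$ light edges, all leaving active prefixes. Cutting $s$ after its last light edge, or at the root if $i=0$, gives $u(s)\in\mathcal U_i$ with $G(u(s))=G(s)$. These properties, and the values $S(s)$ and $G(s)$, are independent of the histogram at $s$. By (F1),

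$$\mathbb EY_{i+1}\le e^k\Gamma_r(m/N)^\alpha\ \mathbb E\sum_sS(s)^\alpha G(u(s))^r.$$

Fix $u$ and a depth. The prefixes $s$ with $u(s)=u$ number at most $J$ and have total score at most $S(u)$. Their $\alpha$-th powers sum to at most $J^{1-\alpha}S(u)^\alpha$ if $\alpha<1$, by concavity, and to at most $S(u)^\alpha$ otherwise. Summing over the $T$ depths gives $\mathbb EY_{i+1}\le\varepsilon\,\mathbb EY_i$. Now sum the geometric series. The bound $J$ was not used when $\alpha\ge1$. ∎

### B.2 Proof of Theorem 2

Suppose that $\mathcal E$ holds and the algorithm fails. Take a high competitor of minimal depth $t$ and cut it after its last light edge. By Lemmas 3 and 4, the resulting prefix $v$ lies in $\mathcal U$. If $J<1$, there are no active prefixes and this is impossible. This gives the indicator in the theorem.

In general, $S(v)\ge\tau_t$ and $G(v)\ge c\tau_t^{-\theta}$, so $S(v)^{r\theta}G(v)^r\ge c^r$. Lemma 5 with $\alpha=r\theta$ and Markov's inequality bound the probability of failure on $\mathcal E$ by $O(\varepsilon)$. This is trivially true also when $\varepsilon>1/2$. Up to powers of $\Lambda$, the value of $\varepsilon$ is:

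- $VN^{-k\theta}(W/N)^{1-k\theta}=VW^{1-k\theta}/N$, for $r=k$ and $k\theta\le1$;
- $VN^{-k\theta}$, for $r=k$ and $k\theta>1$;
- $N^{1-(k-1)\theta}$, for $r=k-1$ and $(k-1)\theta>1$.

When $(k-1)\theta\le1$, the last expression is at least one and does not affect $\Psi$. Adding $\Pr(\mathcal E^c)\le\delta$ completes the proof. ∎

### B.3 Proof of the Upper Bound in Theorem 4

Here $D=V^{1/\theta}$. Theorem 2 shows that $\widetilde O(bV)$ samples suffice. For the other bound, declare all beam members active and take $\alpha=r=1$ in Lemma 5, so that $\varepsilon=eVTm/N$.

Suppose that $\mathcal E$ holds and $y^\star\notin\mathcal B_H$. Group the high competitors in Lemma 3(2) by the prefix $v\in\mathcal U$ ending at their last light edge. Each group has total score at most $S(v)$, and $G(v)\ge c\tau_t^{-\theta}$. Therefore

$$\sum_{v\in\mathcal U}S(v)G(v)\ge cb\tau_t^{1-\theta}\ge c'bD^{\theta-1}=c'bV/D.$$

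If $\varepsilon\le1/2$, this has probability $O(TmD/(bN))$. Since $D/b\ge V$, a sample size $\widetilde O(D/b)$ ensures both that $\varepsilon\le1/2$ and that this probability is at most $\delta$. Finally, replace $\delta$ by $\delta/2$. ∎

## Appendix C. Regret Lower Bounds

In this appendix $\Lambda=\log V$, $V$ is large, and the constants $A_i$ are chosen afresh. With a bounded vocabulary, the mass leaving the optimal path could fill the beam and evict the traps. The construction routes that mass through fewer than $b$ prefixes per depth, whose children all score below the traps.

### C.1 The Hard Instance

**Lemma 6.** *There is a constant $A$ with the following property. Let $1\le h\le b$ be an integer, let $N\ge\Lambda^A$, and let the real number $P\ge1$ satisfy*

$$\text{(i) }P\max\{1,N/V\}\le b/\Lambda^A,\qquad\text{(ii) }hPN\le D/\Lambda^A,\qquad\text{(iii) }P=1\text{ or }N\ge V\Lambda^3.$$

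*Put $g=(hPN)^\theta$ and $\mu=P\min\{V,Ng\}\,g^{-k}$. On some admissible instance, the final beam contains $h$ responses scoring above $y^\star$ with probability at least $1-e^{-c\mu}-e^{-c\Lambda^2}$.*

*Proof.* **Step 1: Parameters.** Put

$$d=\lceil2/\theta\rceil,\qquad A_0=(Ce^\kappa)^{2d},\qquad A_1=4d+3+2\theta,\qquad A=A_1+1.$$

Let $V_0$ be the power of two in $(V/4,V/2]$. Let $P_0$ and $R$ be the least powers of two with

$$P_0\ge A_0P,\qquad R\ge\Lambda^{A_1}P\max\{1,N/V\}.$$

Then $2P_0\le R\le D\le V_0^d$ and $R\min\{V_0,N\}=\Theta(\Lambda^{A_1}PN)$.

Let $t_1$ be least with $C^{t_1}\ge A_2PN$, for a constant $A_2$ chosen in Step 6. For $t\ge t_1$, let $\rho_t$ be the largest power of two not exceeding $C^{t-t_1}$. The horizon $H$ is the least $t\ge t_1$ with $\rho_t\ge h$. Then $C^H=\Theta(hPN)$ and $e^{\kappa H}=\Theta(g)$. For large $V$, we have $t_1>d+1$, and (ii) gives

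$$H\le\min\{L,\Lambda/\kappa\},\qquad V_0\ge A_0e^{\kappa H}.$$

Finally, set $p_0=\frac12P_0C^{-t_1}e^{-\kappa H}$ and $K=\min\{V_0,\lfloor1/(2p_0)\rfloor\}$. Thus $Np_0=\Theta(1/g)$, which is below one, and $K=\Theta(\min\{V,Ng\})$.

**Step 2: Construction.** To *spread* a mass over $Q$ leaves, where $Q\ge2$ is a power of two, divide it equally among $\min\{Q,V_0\}$ tokens. If $Q>V_0$, each child then spreads its mass over $Q/V_0$ leaves. For $Q\le R$, this takes at most $d$ steps. A *sink* is a prefix at and below which the policy is uniform on $V_0$ tokens.

Every optimal token has probability $1/C$. The remaining mass is assigned as follows, and the tree is cut at depth $H$.

- At step $1$, spread it over $P_0$ leaves, called *hosts*. Each host has $K$ *trap* tokens of probability $p_0$, and spreads the rest of its mass over $R/P_0$ sinks.
- At step $t\ge2$, spread it over $R$ sinks if $R\ge A_0e^{\kappa t}$. Otherwise spread it over $V_0$ sinks, called *direct sinks*.
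- Each trap continues deterministically to depth $t_1$. It then splits uniformly, so as to have $\rho_t$ descendants at depth $t$. Each split has at most $2C$ branches.

No prefix uses more than $V$ tokens. Call traps and their descendants *trap prefixes*, and call all other prefixes *ordinary*.

**Step 3: Prefix competitiveness.** We need $\pi(s)\le(Ce^\kappa)^{-|s|}$ for every competitor.

An ordinary prefix that leaves the optimal path at step $1$, and is not below a sink, has depth at most $2d$ and probability at most $1/A_0$. One that leaves at step $t\ge2$, and is not below a sink, has depth at most $t+d-1$ and probability at most $C^{1-t}e^{-\kappa t}/A_0$. Both satisfy the requirement. It persists below sinks, since $V_0\ge Ce^\kappa$.

A trap has probability at most $p_0/P_0=\frac12C^{-t_1}e^{-\kappa H}$. As $\rho_t\ge\frac12C^{t-t_1}$, all trap prefixes satisfy the requirement too.

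**Step 4: Typical frequencies.** Let $\mathcal R$ be the event that every edge leaving a prefix of score at least $V^{-2/\theta}$ satisfies

$$|n/N-p|\le\Lambda\sqrt{p/N}+\Lambda^2/N.$$

At most $V^{2/\theta}$ prefixes qualify at each depth, independently of their own histograms. By (F4), $\Pr(\mathcal R^c)\le e^{-c\Lambda^2}$. On $\mathcal R$, these edges have three properties.

- Every frequency is at most $3\Lambda^2\max\{p,1/N\}$.
- If $p\ge1/(2C)$, the frequency is $(1+O(1/\Lambda))p$. A product of at most $H$ such frequencies is correct to within a constant factor independent of $A_2$.
- The edges leading to hosts have $Np=\Omega(\Lambda^3)$, by (iii). They pass the filter with frequency at least $p/2$.

It follows that every host has score at least $c_1/P$, for a constant $c_1$ independent of $A_2$. Put $x=c_1/(PN)$. Every sampled trap has score at least $x$. Both $x$ and $C^{-H}$ are $\Omega(V^{-1/\theta})$. Prefixes of score below $V^{-2/\theta}$, and their descendants, therefore satisfy the score upper bounds below automatically.

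By (F2) and independence across hosts, some trap is drawn at least $k$ times with probability at least $1-e^{-c\mu}$. Assume that this event and $\mathcal R$ both hold.

**Step 5: A trap survives to depth $t_1$.** Consider the trees with $R$ sinks, including the one containing the hosts. Their branching factors are at most $\min\{R,V_0\}\le N$. Indeed, this is clear if $N\ge V$, and otherwise $P=1$ and $R\le2\Lambda^{A_1}$. A child of one of their sinks thus has score at most

$$\frac{(3\Lambda^2)^{2d+1}}{R\min\{V_0,N\}}=O\Big(\frac{\Lambda^{4d+2-A_1}}{PN}\Big)=o(x).$$

A direct sink at depth $t$ has $C^{-t}<(A_0/R)^{1/\theta}$, so its score is $O(R^{-1/\theta}\Lambda^2/\min\{V_0,N\})$. If $\theta\le1$, this is $o(x)$ by the same calculation. If $\theta>1$, then $N\le D<V$ and $P=1$, and the score is $O(\Lambda^{2-A_1/\theta}/N)=o(x)$.

At most $d+1$ of the trees with $R$ sinks meet any given depth. The ordinary prefixes of score at least $x$ at that depth therefore number at most $1+(d+1)R$, which is less than $b$ by (i). Since all hosts have the same depth and precede the traps, they all enter the beam. By the same count, every later beam through depth $t_1$ contains a trap prefix.

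**Step 6: The traps take over.** An ordinary prefix consists of optimal edges, at most $2d$ spreading edges, and edges below a sink. The last kind have frequency at most $3\Lambda^2/\min\{V_0,N\}\le1/C$. An ordinary prefix of depth $t$ thus has score at most $A_3C^{-t}$.

For $t\ge t_1$, every positive-probability descendant of a sampled trap has score at least $c_2xC^{t_1-t}\ge c_1c_2A_2C^{-t}$. The constants $c_2$ and $A_3$ do not depend on $A_2$, so we choose $A_2>A_3/(c_1c_2)$.

From depth $t_1$ on, every trap candidate then outranks every ordinary prefix. All splitting edges below sampled traps pass the filter. By induction, $\mathcal B_t$ contains at least $\min\{b,\rho_t\}$ trap prefixes. At depth $H$, this number is at least $h$. ∎

### C.2 Proofs of Theorem 3, Corollary 1 and the Lower Bound in Theorem 4

Here $A$ is the constant of Lemma 6. The constants in the statements may be taken larger.

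**Theorem 3.** Let $h=1$. The choice $P=1$ satisfies (i)–(iii) and gives

$$\mu=\min\{VN^{-k\theta},\ N^{1-(k-1)\theta}\}.\tag{1}$$

For $k\theta>1$, this gives $\min\{1,\mu\}=\Psi(N)$. For $k\theta\le1$ and $N<V\Lambda^3$, it gives $\mu\ge\Lambda^{-3}$.

For $k\theta\le1$ and $N\ge V\Lambda^3$, take $P=W/(N\Lambda^A)\ge1$. Conditions (i) and (ii) follow from $W\le bV$ and $W\le D$, and

$$\mu=\frac{V(PN)^{1-k\theta}}N\ge\frac{VW^{1-k\theta}}{N\Lambda^A}.\tag{2}$$

In every case, $1-e^{-c\mu}\ge c'\Psi(N)/\Lambda^A$. Since $\Psi(N)\ge V^{-O(1)}$, the term $e^{-c\Lambda^2}$ is negligible. ∎

**Corollary 1.** The upper bounds follow by solving for $N$ in Theorem 2. In the middle case, we use $\min\{W,V^{1/(k\theta)}\}=\min\{C^L,V^{1/(k\theta)}\}$.

For the lower bounds, we may assume $\Phi\ge2\Lambda^{2A+4}$. It suffices to find an admissible $N=\widetilde\Omega(\Phi)$ with $\mu\ge1$. In the middle case, take $N=\lfloor\Phi/\Lambda^A\rfloor$ in (1). In the first case, one of $\lfloor\Phi/\Lambda^A\rfloor$ and $\lfloor\Phi/\Lambda^{A+4}\rfloor$ lies outside $(V,V\Lambda^3)$. Use (1) if it is at most $V$, and (2) otherwise.

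For $k=1$ and $\theta\le1$, the inequality $W^\theta\le V$ gives $\Phi=W$. For $k=1$ and $\theta>1$, we have $\Phi=D=W$. ∎

**Theorem 4.** Take $h=b$, $P=1$ and $N=\lfloor\min\{bV,D/b\}/\Lambda^A\rfloor$. Since $D/b\ge V$, we have $N\ge\Lambda^A$, and (i)–(iii) hold. Moreover, $g=(bN)^\theta\le V/\Lambda^{A\theta}$, so $\mu=\min\{V/g,N\}\to\infty$. With probability tending to one, the final beam consists of $b$ competitors. ∎

## Appendix D. Auxiliary Lemmas

Let $n\sim\mathrm{Bin}(N,p)$ be the count of a token with $p>0$.

**(F1)** *Summed over the tokens at one prefix, $\mathbb E[(n/(Np))^r\mathbf 1\{n\ge k\}]$ is at most $e^kV$ for $r=k$, and at most $e^kN$ for $r=k-1$.*

For $n\ge k$, we have $n^r\le n^k\le(k^k/k!)(n)_k\le e^k(n)_k$. Also $\mathbb E(n)_k\le(Np)^k$. Each token therefore contributes at most $e^k(Np)^{k-r}$.

**(F2)** *Suppose that $N\ge\max\{k,2\}$ and that $K$ tokens each have probability $p\le1/N$. The probability that all their counts are below $k$ is at most $\exp(-K(Np/k)^k/4)$.*

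Each token has $\Pr(n=k)\ge(Np/k)^k/4$. Multinomial counts are negatively associated, so $\Pr(\bigcap_i\{n_i<k\})\le\prod_i\Pr(n_i<k)$ (Joag-Dev and Proschan, 1983).

**(F3)** *For $0<\epsilon\le1$ and $m\le N$, $\Pr(n\ge m,\ n\ge(1+\epsilon)Np)\le e^{-\epsilon^2m/6}$.*

If $(1+\epsilon)Np\ge m$, use the Chernoff bound $e^{-\epsilon^2Np/3}$. Otherwise, increase $p$ until equality holds, which can only increase $\Pr(n\ge m)$.

**(F4)** *For $\Lambda>0$, $\Pr(|n-Np|>\Lambda\sqrt{Np}+\Lambda^2)\le2e^{-3\Lambda^2/8}$.*

This is Bernstein's inequality, $\Pr(|n-Np|\ge u)\le2\exp(-u^2/(2Np+2u/3))$, at $u=\Lambda\sqrt{Np}+\Lambda^2$.
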